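# Group-Support Recovery with Overlaps: the Exponential Cost of Groups of Size Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to identify the *group-support* of a vector, that is, the set of groups used in its latent group Lasso decomposition. This set is known to be estimated consistently in fixed dimension $p$, and we determine how far that result extends when $p$ grows. We construct collections of groups of size three, with equal weights, for which no estimator recovers the group-support of a random vector from fewer than $2^{cp}$ observations. For the constant vector, the latent group Lasso can need $2^{2^{cp}}$ observations. Under an orthonormal design both bounds are tight up to the constant $c$, and polynomially many observations suffice for groups of size two.

## 1. Introduction

One reason for the success of sparse estimators is that they identify a model from few observations. When the covariates are weakly correlated and the nonzero coefficients are not too small, the Lasso (Tibshirani, 1996) finds the support from a sample whose size is polynomial in the sparsity and logarithmic in the dimension (Wainwright, 2009). The group Lasso (Yuan and Lin, 2006) has similar guarantees for the selection of disjoint groups (Lounici et al., 2011).

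For overlapping groups, Jacob et al. (2009) and Obozinski et al. (2011) proposed the latent group Lasso, which writes the parameter vector as a sum of latent vectors, one per group. The support then no longer determines which groups are used. Obozinski et al. (2011) therefore introduced the *group-support*, and proved that it is estimated consistently when the dimension $p$ is fixed and the sample size $n$ tends to infinity. Their proof rests on continuity properties of correspondences and gives no rate. They left high-dimensional scalings for future work.

We show that no general high-dimensional version of their theorem exists. The obstruction appears with an orthonormal design, coefficients of order one, groups of three covariates, and a bounded number of groups per covariate. Its cause is that the optimal decomposition can carry out a computation, each step of which costs a constant number of covariates. If this computation iterates the tent map, the group-support encodes the leading binary digits of a real number that depends on the coefficients. If it squares a number repeatedly, the group-support depends on a doubly exponentially small quantity.

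Our contributions are as follows.

- For random coefficients, we show that any estimator misclassifies a constant fraction of the groups unless $n\ge 2^{cp}$ (Theorem 13). For Gaussian coefficients we obtain the bound $2^{cp/\log p}$.
- We prove that, for random coefficients, the latent group Lasso succeeds with a sample size polynomial in $p$ and in a condition number of the incidence matrix of the groups (Theorem 14). No margin is assumed. The bound is $2^{O(p)}$ for groups of bounded size, and polynomial for edges of a graph and for intervals.
- For coefficients in $\{-1,0,1\}$, we show that the worst-case sample size is doubly exponential, and that it is polynomial for groups of size at most two (Theorems 15 and 16). With groups of size at most four, the lower bound also applies to the recovery of the ordinary support.

The table gives the resulting worst-case sample sizes for the latent group Lasso, with equal weights and an orthonormal design.

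| Coefficients | Groups of size at most 2 | Groups of size 3 |
|---|---|---|
| i.i.d. uniform on $[1,5/4]$ | $p^{O(1)}$ | $2^{\Theta(p)}$ |
| in $\{-1,0,1\}$ | $p^{O(1)}$ | $2^{2^{\Theta(p)}}$ |

Section 3 states the problem and places it among earlier work. Section 4 describes the group-support in polyhedral terms and introduces a margin. We build the two families of examples in Section 5, and derive the lower and upper bounds in Section 6. Three technical proofs are deferred to the appendices.

## 2. Notations

A group is a nonempty subset of $[1,p]=\{1,\dots,p\}$, and $\mathcal G$ is a collection of groups that covers $[1,p]$. Its incidence matrix $B$ has entries $B_{ig}=1_{\{i\in g\}}$. For $w\in\mathbb R^p$, $w_g$ is the vector equal to $w$ on $g$ and to zero elsewhere, $w(g)=\sum_{i\in g}w_i$, and $\|w\|$ is the Euclidean norm. The indicator vector of $g$ is $\mathbf 1_g$, and $\mathbf 1=\mathbf 1_{[1,p]}$.

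Vectors of $\mathbb R^S$, for $S\subset[1,p]$, are extended by zero, and square roots of vectors are taken entrywise. We write $\operatorname{ri}$ for the relative interior. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise and may change from line to line.

## 3. Group-support recovery in growing dimension

With unit weights, the latent group Lasso norm is
$$
\Omega(w)=\min\Big\{\sum_{g\in\mathcal G}\|v^g\| : \sum_{g}v^g=w,\ \operatorname{supp}(v^g)\subset g\Big\}
=\max\big\{\alpha^\top w:\|\alpha_g\|\le1\ \ \forall g\in\mathcal G\big\}.
$$
The set $\mathcal A(w)$ of maximizers on the right is the subdifferential of $\Omega$ at $w$. We use the definitions of Obozinski et al. (2011, Section 5).

- The *strong group-support* $\breve{\mathcal G}_1(w)$ is the set of groups $g$ such that $v^g\ne0$ in some optimal decomposition.
- The *weak group-support* $\mathcal G_1(w)$ is the set of groups $g$ such that $\alpha_g$ is the same unit vector for all $\alpha\in\mathcal A(w)$.

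When the two sets coincide, the group-support is *non-ambiguous*. We call $w\neq0$ *regular* if its group-support is non-ambiguous and the union of its groups is $\operatorname{supp}(w)$.

We observe $y=Xw^\star+\varepsilon$, with $X\in\mathbb R^{n\times p}$ and $\varepsilon\sim\mathcal N(0,I_n)$. The design is *normalized* if its columns have norm at most $\sqrt n$, and *orthonormal* if $\Sigma=X^\top X/n$ is the identity. The latent group Lasso estimator is
$$
\hat w_\lambda\in\operatorname*{argmin}_w\ \frac1{2n}\|y-Xw\|^2+\lambda\,\Omega(w).
$$
For an orthonormal design, let $z=X^\top y/n\sim\mathcal N(w^\star,I_p/n)$. Then $\hat w_\lambda$ is the unique vector such that
$$
(z-\hat w_\lambda)/\lambda\in\mathcal A(\hat w_\lambda). \tag{1}
$$

The consistency result of Obozinski et al. (2011, Section 7.2) reads as follows. Fix $p$, $\Sigma\succ0$ and a regular $w^\star$ with support $J$. Assume that $\|\Sigma_{gJ}\Sigma_{JJ}^{-1}\alpha_J\|<1$ for all $g\notin\mathcal G_1(w^\star)$, where $\alpha\in\mathcal A(w^\star)$. If $\lambda\to0$ and $\lambda\sqrt n\to\infty$, then $\breve{\mathcal G}_1(\hat w_\lambda)=\mathcal G_1(w^\star)$ with probability tending to one.

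If the design is orthonormal, or if $J=[1,p]$, the norm in this assumption equals $\|\alpha_{g\cap J}\|$, and the assumption holds by Lemma 1 below. The examples of this paper are thus covered by the theorem.

### 3.1 Related work

Baldassarre et al. (2016) study a combinatorial notion of group-support, based on covers by few groups. They show that computing it is NP-hard in general and tractable for some structures, and they set aside the effect of noise. Total unimodularity plays a role in their work and in that of El Halabi and Cevher (2015), where it makes relaxations tight. Our lower bounds are statistical, and concern the group-support defined by the convex problem itself.

Several ideas in our proofs come from elsewhere. Iterated folding is used by Ben-Tal and Nemirovski (2001) to approximate a disk and by Telgarsky (2016) to separate neural networks by depth. Exponentially long regularization paths were obtained by Gärtner et al. (2012) and Mairal and Yu (2012) from specially chosen real-valued data. Průša and Werner (2019) encode general linear programs in combinatorial relaxations. Repeated squaring underlies Khachiyan's example in semidefinite programming (see Pataki and Touzov, 2024). The fact that small subdeterminants make normal cones wide is used by Bonifas et al. (2014) and Dadush and Hähnle (2016).

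The difficulty specific to our setting is that only the list of triples can be chosen. The weights are equal, the design is given, and the coefficients are random or constant.

## 4. Some properties of the group-support

### 4.1 A polyhedral description

The dual constraints are linear in $x_i=\alpha_i^2$. For a set of covariates $S$, define
$$
P_S=\{x\in\mathbb R_+^S: x(g)\le1\ \ \forall g\in\mathcal G\},\qquad T(x)=\{g\in\mathcal G:x(g)=1\}.
$$
For $T\subset\mathcal G$, let $N(T)$ be the cone generated by the vectors $\mathbf 1_{g\cap S}$, $g\in T$.

**Lemma 1.** *Let $w\neq0$ have support $S$. The function $x\mapsto\sum_{i\in S}|w_i|\sqrt{x_i}$ has a unique maximizer $x^w$ on $P_S$, and it is positive on $S$. Put $\zeta^w_i=|w_i|/\sqrt{x^w_i}$ for $i\in S$.*

*(a) A positive $x\in P_S$ equals $x^w$ if and only if $(|w_i|/\sqrt{x_i})_{i\in S}\in N(T(x))$.*

*(b) $\mathcal G_1(w)=T(x^w)$, and the group-support is non-ambiguous if and only if $\zeta^w\in\operatorname{ri}N(T(x^w))$.*

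*(c) $|w_i|\le\zeta_i^w\le\|w\|_1$ for all $i\in S$.*

**Proof.** The function is strictly concave, it has infinite slope where a coordinate vanishes, and $P_S$ contains positive points. This gives the first claim, and (a) is the optimality condition.

Let $\alpha_i=\operatorname{sign}(w_i)\sqrt{x_i^w}$. The set $\mathcal A(w)$ consists of the dual feasible vectors that agree with $\alpha$ on $S$. If $x^w(g)=1$, they all vanish on $g\setminus S$. Otherwise $\|\alpha_g\|<1$. Hence $\mathcal G_1(w)=T(x^w)$.

Any decomposition satisfies $\sum_g\|v^g\|\ge\sum_g\alpha_g^\top v^g=\Omega(w)$. By the equality case, the optimal ones are given by $v^g=\mu_g\alpha_g$, where $\mu\ge0$ is supported on $T(x^w)$ and $\sum_g\mu_g\mathbf 1_{g\cap S}=\zeta^w$. These $\mu$ form a convex set, and the relative interior of a finitely generated cone is the set of strictly positive combinations of its generators. This proves (b).

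Finally $x_i^w\le1$ and $\zeta^w_i\le\sum_g\mu_g=\Omega(w)\le\|w\|_1$, which gives (c). ∎

In particular, a vector with full support is regular as soon as its group-support is non-ambiguous.

### 4.2 Condition number and margin

**Definition 2 (Condition number).** *We denote by $\kappa$ the smallest integer with the following property. For every nonsingular square submatrix $Q$ of $B$, there is an integer $1\le q\le\kappa$ such that $qQ^{-1}$ has integer entries in $[-\kappa,\kappa]$.*

By Cramer's rule, $\kappa$ is at most the largest subdeterminant of $B$ in absolute value. Three cases will be useful.

- If the groups have size at most $k$, Hadamard's inequality gives $\kappa\le k^{p/2}$.
- If $B$ is totally unimodular, for instance if the groups are intervals, then $\kappa=1$.
- If the groups have size at most two, then $\kappa\le2$. Indeed, each connected component of a nonsingular $Q$ is a tree together with one singleton, or a graph with a single cycle, which is odd. Solving $Q^\top x=e$ for a canonical basis vector $e$ then gives entries in $\{0,\pm\frac12,\pm1\}$.

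Let $\Lambda(T)$ be the set of integer vectors $\ell\in[-\kappa,\kappa]^S$ such that $\zeta\mapsto\ell^\top\zeta$ is nonnegative and not identically zero on $N(T)$.

**Lemma 3.** *Let $F$ be a face of $P_S$ that contains a positive point. Assume that the set $T$ of groups with $x(g)=1$ throughout $F$ is nonempty.*

*(a) $\operatorname{ri}N(T)=\{\zeta\in\operatorname{span}N(T):\ell^\top\zeta>0\ \ \forall\ell\in\Lambda(T)\}$.*

*(b) Some $\zeta^\circ\in N(T)$ satisfies $\|\zeta^\circ\|_\infty\le p$ and $\ell^\top\zeta^\circ\ge1$ for all $\ell\in\Lambda(T)$.*

*(c) Some $x^\circ\in F$ satisfies $x^\circ(g)\le1-1/(p\kappa)$ for all $g\notin T$.*

**Proof.** For (a), it suffices to show that each facet of $N(T)$ has a normal in $\Lambda(T)$. Let $d=\dim N(T)$. Take $d-1$ independent generators in the facet and one generator outside it, and select $d$ rows that give a nonsingular matrix $Q$. The last row of $qQ^{-1}$, padded with zeros, is such a normal.

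For (b), take the sum of $d$ independent generators.

For (c), the nonzero coordinates of a vertex of $P_S$ solve a nonsingular system $Q^\top x=\mathbf 1$. At a vertex, $1-x(g)$ is therefore either zero or at least $1/\kappa$. Choose at most $p$ vertices of $F$ that span its affine hull. For $g\notin T$, one of them has $x(g)<1$, so their average is a suitable $x^\circ$. ∎

**Definition 4 (Margin).** *Let $T=\mathcal G_1(w)$. The margin $\eta(w)$ is the minimum of $1$, of the numbers $1-x^w(g)$ for $g\notin T$, and of the numbers $\ell^\top\zeta^w$ for $\ell\in\Lambda(T)$.*

The margin is positive exactly when the group-support is non-ambiguous. The next three lemmas are proved in Appendices A, B and C. The first converts a margin into a sample size, and the other two bound the margin.

**Lemma 5.** *Let the design be orthonormal and let $w^\star$ be regular with margin $\eta$. Let $M\ge\max(p,2)$ be such that $1/M\le|w_i^\star|\le M$ on the support. If $\lambda=n^{-1/4}\le\eta/(\kappa M^{20})$, then $\breve{\mathcal G}_1(\hat w_\lambda)=\mathcal G_1(\hat w_\lambda)=\mathcal G_1(w^\star)$ with probability at least $1-4p/(\eta\sqrt n)$.*

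We call a distribution on $\mathbb R$ *diffuse* if its absolute value has a finite mean and a density of bounded variation. Uniform and Gaussian distributions are diffuse.

**Lemma 6.** *Let $w$ be supported on a fixed nonempty set $S$, with i.i.d. diffuse entries on $S$, and let $M\ge\max(p,2)$. With probability at least $1-Cp/M$, where $C$ depends only on the distribution, we have $\eta(w)\ge1/(\kappa M^{11})$ and $1/M\le|w_i|\le M$ on $S$. In particular, the group-support is almost surely non-ambiguous.*

**Lemma 7.** *Every regular $w\in\{-1,0,1\}^p$ satisfies $\eta(w)\ge2^{-2^{Cp}}$. If the groups have size at most two, then $\eta(w)\ge p^{-4}$.*

## 5. Circuits of groups

In this section we construct collections of triples for which $x^w$ is the result of a prescribed computation. Each number in the computation is carried by a cluster of covariates. The mechanism that keeps $x^w$ constant on a cluster is the one seen in the cycle of length 3 of Obozinski et al. (2011, Section 6.2).

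### 5.1 Definitions

**Definition 8 (Circuit).** *A circuit is a finite sequence of nodes $v$, with disjoint clusters of covariates $I_v$. Each node is an input or a gate. A gate $v$ has an order $q_v\in\{1,2,3\}$ and one or more rules, each of which is a set of $3-q_v$ earlier nodes. Every input occurs in some rule.*

*The groups of a rule $R$ of $v$ are all the sets made of $q_v$ covariates of $I_v$ and one covariate of $I_u$ for each $u\in R$. The groups of the circuit are those of all its rules.*

All these groups have size three. Rules of different gates are regarded as distinct. Once each input is given a value, the gates receive the values
$$
h_v=-\frac1{q_v}\ \max_{R\text{ rule of }v}\ \sum_{u\in R}h_u .
$$
A rule is *binding* if it attains this maximum. If all values exceed $-1$, we set
$$
x_i=(1+h_v)/3\qquad(i\in I_v). \tag{2}
$$
Then $x\in P_{[1,p]}$, and $T(x)$ is the set of groups of the binding rules. A *halving gate* is a gate of order two with a single rule $\{u\}$. Its value is $-h_u/2$.

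For a vector $w$, put
$$
W_v=\sum_{i\in I_v}|w_i|,\qquad Z_v=\frac{W_v}{\sqrt{1+h_v}}.
$$
We say that $w$ is *spread* if $0<|w_i|<W_v/3$ for all $v$ and all $i\in I_v$. A *flow* assigns a number $f_R\ge0$ to each rule, with $f_R=0$ if $R$ is not binding. It is *balanced* at $v$ if
$$
Z_v=q_v\sum_{R\text{ rule of }v}f_R+\sum_{R\ni v}f_R, \tag{3}
$$
where the first term is absent for an input.

**Lemma 9.** *Let $w$ be spread. Suppose that, for some input values, all node values exceed $-1$ and some flow is balanced at every node. Then $x^w$ is given by (2), and $\mathcal G_1(w)$ is the set of groups of the binding rules. If $f_R>0$ for every binding rule, then $w$ is regular.*

**Proof.** For a gate $v$, the vector $(q_v|w_i|/W_v)_{i\in I_v}$ has entries in $(0,1)$ and sum $q_v$. It lies in the relative interior of the convex hull of the indicators of the $q_v$-subsets of $I_v$. Its entries are therefore the inclusion probabilities of a random $q_v$-subset that takes every value with positive probability.

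For a rule $R$ of $v$, complete this subset by drawing independently, for each $u\in R$, a covariate $i\in I_u$ with probability $|w_i|/W_u$. Let $\pi_R(g)>0$ be the probability of obtaining the group $g$ of this rule, and set $\mu_g=\sqrt3f_R\,\pi_R(g)$. By (3), for any node $v$ and any $i\in I_v$,
$$
\sum_{g\ni i}\mu_g=\sqrt3\,Z_v\frac{|w_i|}{W_v}=\frac{|w_i|}{\sqrt{x_i}}.
$$
Lemma 1 gives both claims. ∎

### 5.2 A circuit that iterates the tent map

Fix integers $K\ge3$ and $r\ge4$. The circuit has two inputs $a$ and $b$, with clusters of size $r$ and values $t_a,t_b\in(-1,-\frac12]$.

The input $a$ is followed by a line of halving gates $a_1,\dots,a_{2K+1}$, and the input $b$ by a line $b_1,\dots,b_{2K}$. The clusters of $a_1$ and $b_1$ have size $20r$, and the other clusters in these lines have size $10r$. The lines make the influence of the later gates on the inputs exponentially small.

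Put $u_0=a_{2K+1}$ and $e_0=b_{2K}$. We write the values of the nodes $u_k$ and $e_k$ as $U_k$ and $-\theta_k$, and we set $\rho_k=U_k/\theta_k$. Then
$$
0<\theta_0\le4^{-K},\qquad \rho_0=\frac{t_a}{2t_b}\in[0,1]. \tag{4}
$$

For $k=1,\dots,K$, stage $k$ starts from $u=u_{k-1}$ and $e=e_{k-1}$, with values $U$ and $-\theta$. It first adds four gates.

| Gate | Order | Rules | Value | Cluster size |
|---|---|---|---|---|
| $\bar u$ | 1 | $\{u,e\}$ | $\theta-U$ | $3r$ |
| $m$ | 1 | $\{u,e\}$ and $\{\bar u,e\}$ | $\min(U,\theta-U)$ | $2r$ |
| $o$ | 3 | $\varnothing$ | $0$ | $3r$ |
| $\bar e$ | 1 | $\{e,o\}$ | $\theta$ | $2r$ |

The gate $m$ is followed by four halving gates with cluster sizes $3r,4r,6r,9r$, the last of which is $u_k$. The gate $\bar e$ is followed by five halving gates with cluster sizes $3r,4r,6r,9r,10r$, the last of which is $e_k$. Thus $U_k=\min(U,\theta-U)/16$ and $\theta_k=\theta/32$, so that
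$$
\rho_k=2\min(\rho_{k-1},1-\rho_{k-1}). \tag{5}
$$

We fix one group $g_k$ of the rule $\{u,e\}$ of the gate $m$ in stage $k$. This rule is binding if and only if $\rho_{k-1}\ge\frac12$. The circuit has $r(104K+32)$ covariates, and each belongs to $O(r^2)$ groups.

We call $w$ *admissible* if it is spread and $1\le W_v/|I_v|\le5/4$ for every node $v$.

**Lemma 10.** *If $w$ is admissible, there are input values $t_a,t_b\in[-1+\frac1{144},-\frac12]$ and a flow that is balanced at every node. For these values, $g_k\in\mathcal G_1(w)$ if and only if $\rho_{k-1}\ge\frac12$.*

**Proof.** Call $v'$ a child of $v$ if a rule of $v'$ contains $v$. We first check that, for all inputs in the stated range, every gate satisfies
$$
Z_v>\sum_{v'\text{ child of }v}Z_{v'}/q_{v'}. \tag{6}
$$

The values of $a_1$ and $b_1$ lie in $[\frac14,\frac12]$, so $16r\le Z_{a_1},Z_{b_1}\le23r$. The other gates of the two initial lines have values in $[-\frac14,\frac12]$, so $8r\le Z_v\le15r$. This gives (6) along both lines, except at $u_0$ and $e_0$.

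The nodes $u_0$, $e_0$ and all nodes of the stages have $|h_v|\le\theta_0\le1/64$. Among them, the ratios $Z_v/|I_v|$ differ by a factor of at most $\frac54\sqrt{65/63}<\frac43$. It therefore suffices that
$$
|I_v|\ge\frac43\sum_{v'\text{ child of }v}|I_{v'}|/q_{v'}.
$$
For $u_k$ this follows from $9\ge\frac43\cdot5$, for $e_k$ from $10\ge\frac43\cdot7$, and for $\bar u$ and $o$ from $3\ge\frac43\cdot2$. Every remaining node has a single child, which is a halving gate whose cluster is at most $3/2$ times as large. This proves (6).

For $t=(t_a,t_b)$, let $\mathcal F(t)$ be the set of flows that are balanced at all gates. To see that it is nonempty, treat the gates from last to first. When $v$ is reached, the flows of the rules that contain $v$ are already fixed, and their sum is less than $Z_v$ by (6). We can then satisfy (3) with any binding rule of $v$. The sets $\mathcal F(t)$ are convex and uniformly bounded, and $\mathcal F$ has a closed graph.

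Let $f_a$ and $f_b$ be the flows of the rules of $a_1$ and $b_1$. On $\mathcal F(t)$ we have $Z_{a_1}-Z_{a_2}/2\le2f_a\le Z_{a_1}$. Hence $f_a\in[4r,12r]$, and likewise for $f_b$.

To $(\phi_a,\phi_b)\in[4r,12r]^2$, associate the inputs $t_a=(W_a/\phi_a)^2-1$ and $t_b=(W_b/\phi_b)^2-1$, which lie in the stated range. The correspondence
$$
(\phi_a,\phi_b)\mapsto\{(f_a,f_b):f\in\mathcal F(t)\}
$$
maps the square into itself, has nonempty convex values and has a closed graph. By Kakutani's theorem it has a fixed point. At this point $f_a=Z_a$ and $f_b=Z_b$, so the flow is also balanced at the inputs. The last claim follows from Lemma 9. ∎

Let $\sigma(w)\in\{0,1\}^K$ record which of $g_1,\dots,g_K$ belong to $\mathcal G_1(w)$. Given the other coefficients, this word determines a coefficient of the cluster $I_a$ to exponential accuracy.

**Lemma 11.** *Let $w$ and $w'$ be admissible and differ only in one coordinate $j\in I_a$. If $\sigma(w)=\sigma(w')$, then $\big||w_j|-|w'_j|\big|\le Cr2^{-K}$.*

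**Proof.** Apply Lemma 10 to both vectors, and mark with a prime the quantities associated with $w'$. At each stage, $\rho_{k-1}$ and $\rho'_{k-1}$ lie on the same branch of (5), so their distance doubles. Since $\rho_K,\rho_K'\in[0,1]$, we get $|\rho_0-\rho_0'|\le2^{-K}$.

For $t\in[-1,0]$, define
$$
\Psi_a(t)=-\sum_{l=1}^{2K}\frac{(-1/2)^l\,W_{a_l}}{\sqrt{1+(-1/2)^lt}},
$$
and define $\Psi_b$ in the same way. These functions are the same for $w$ and $w'$. They are nondecreasing, bounded by $Cr$, and $Cr$-Lipschitz.

Equation (3) says that the flow of a halving gate $v$ is half of $Z_v-\sum_{R\ni v}f_R$. We substitute this $2K$ times along each line. The sum that remains at the last step lies in $[0,15r]$, so
$$
\Big|\frac{W_a}{\sqrt{1+t_a}}-\Psi_a(t_a)\Big|\le15r\,4^{-K},\qquad
\Big|\frac{W_b}{\sqrt{1+t_b}}-\Psi_b(t_b)\Big|\le15r\,4^{-K}. \tag{7}
$$

We have $W_b=W_b'$, and $t\mapsto W_b/\sqrt{1+t}-\Psi_b(t)$ has derivative at most $-r/2$. Hence $|t_b-t_b'|\le60\cdot4^{-K}$. As $t_a=2\rho_0t_b$, it follows that $|t_a-t_a'|\le C2^{-K}$.

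The function $t\mapsto\sqrt{1+t}\,\Psi_a(t)$ is $Cr$-Lipschitz on $[-1+\frac1{144},0]$. The first inequality in (7) now gives $|W_a-W_a'|\le Cr2^{-K}$, which is the claim. ∎

### 5.3 A circuit that squares

In the second circuit, every gate has a single rule and so depends linearly on the inputs. The squaring comes from the curvature of the objective, once the first-order terms have been made to cancel.

Let $r=100$ and $K\ge1$. The inputs are $E_0,\dots,E_K$, with values $t_0,\dots,t_K$. The cluster of $E_0$ has size $2r+1$, that of $E_K$ has size $3r$, and those of the other inputs have size $5r$. For $k=1,\dots,K$ we add three gates.

| Gate | Order | Rule | Value | Cluster size |
|---|---|---|---|---|
| $A_k$ | 1 | $\{E_{k-1},E_k\}$ | $-t_{k-1}-t_k$ | $r$ |
| $H_k$ | 2 | $\{E_{k-1}\}$ | $-t_{k-1}/2$ | $4r$ |
| $D_k$ | 1 | $\{H_k,E_k\}$ | $t_{k-1}/2-t_k$ | $2r$ |

There are $1200K+1$ covariates. We put
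$$
\varphi(h)=(1+h)^{-1/2},\qquad\psi(s)=\varphi(-s)+2\varphi(s/2)-3.
$$
We have $\psi(0)=\psi'(0)=0$, and $0<\psi''<2$ on $[-\frac18,\frac18]$. Hence
$$
0<\psi(s)\le s^2\qquad(0<|s|\le1/8). \tag{8}
$$
Given a vector $z$ with mean $\bar z_v$ on $I_v$, and given $\lambda\ge0$, define
$$
\Theta(t)=\sum_v\frac{|I_v|}{r}\Big(2\bar z_v\sqrt{1+h_v}-\frac{\lambda}{\sqrt3}h_v\Big).
$$

**Lemma 12.** *Let $0\le\lambda\le1$ and $\|z-\mathbf 1\|_\infty\le\nu\le1/(r^2K)$. Then $\Theta$ has a stationary point $t$ with $\|t\|\le4/r$ and with the following properties, where $x$ is given by (2).*

*(a) The vector $w=z-\lambda\sqrt x$ is positive and regular, $x^w=x$, and all the groups of the circuit belong to $\mathcal G_1(w)$.*

*(b) $|t_k|\le\max(2^{-2^k},56\nu)$ for all $k$.*

*(c) If $z=\mathbf 1$ and $\lambda=0$, then $t_K<0$.*

**Proof.** On the ball $\|t\|\le1/8$, all values satisfy $|h_v|\le1/4$. For $z=\mathbf 1$ and $k\ge1$, the partial derivative $\partial_k\Theta$ equals
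$$
\big[3\varphi(t_k)-\varphi(-t_{k-1}-t_k)-2\varphi(\tfrac{t_{k-1}}2-t_k)\big]
+\big[2\varphi(t_k)-2\varphi(-\tfrac{t_k}2)-\varphi(-t_k-t_{k+1})+\varphi(\tfrac{t_k}2-t_{k+1})\big], \tag{9}
$$
without the second bracket if $k=K$. The terms in $\lambda$ cancel. For $k=0$, the first bracket is replaced by $(\varphi(t_0)-\lambda/\sqrt3)/r$. For a general $z$, each partial derivative differs from these expressions by at most $14\nu$.

It follows that $\|\nabla\Theta(0)\|\le1/r+14\nu\sqrt{K+1}\le2/r$. All terms of $\Theta$ are concave, and those of the inputs make it $\frac12$-strongly concave on the ball. Its maximizer $t$ on the ball therefore satisfies $\|t\|\le4/r$. This point is interior, hence stationary.

(a) At this point $|h_v|\le0.06$. The entries of $w$ lie in $[0.4,1.01]$, so $w$ is spread. Moreover $Z_v/|I_v|=\bar z_v\varphi(h_v)-\lambda/\sqrt3$ is within $0.04$ of $1-\lambda/\sqrt3\ge0.42$.

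Give the rules of $A_k$, $D_k$ and $H_k$ the flows $Z_{A_k}$, $Z_{D_k}$ and $(Z_{H_k}-Z_{D_k})/2$. These flows are positive and balance the gates. At the input $E_k$, the difference between the two sides of (3) is $r\,\partial_k\Theta(t)=0$. Lemma 9 applies.

(b) As a function of $t_k$, expression (9) has derivative at most $-1$. At $t_k=0$, its second bracket vanishes whatever the value of $t_{k+1}$, and its first bracket equals $-\psi(t_{k-1})$. Stationarity and (8) give
$$
|t_k|\le t_{k-1}^2+14\nu .
$$
Thus $2|t_k|\le\max\big((2t_{k-1})^2,56\nu\big)$. Since $2|t_0|\le\frac12$ and $56\nu\le1$, the claim follows by induction.

(c) We have $t_0\ne0$, because $\partial_0\Theta=1/r$ when $t_0=0$. If $t_{k-1}\ne0$, then (9) is negative at $t_k=0$ and decreasing in $t_k$, so $t_k<0$. ∎

## 6. Limits of model selection consistency

### 6.1 Random coefficients

Our first result holds for every estimator and every normalized design. It rules out approximate recovery as well as exact recovery.

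**Theorem 13.** *Let $p$ be sufficiently large and let $w^\star$ have i.i.d. entries, uniform on $[1,5/4]$. There exist a collection $\mathcal G$ of groups of size three, with each covariate in at most $C$ groups, and groups $g_1,\dots,g_K\in\mathcal G$ with $K\ge cp$, such that the following holds. The vector $w^\star$ is almost surely regular. For every normalized design, every estimator $\hat{\mathcal G}\subset\mathcal G$ and every $\delta\in(0,\frac12]$,*
$$
\mathbb P\Big(\hat{\mathcal G}\text{ and }\mathcal G_1(w^\star)\text{ disagree on at most }(\tfrac12-\delta)K\text{ of }g_1,\dots,g_K\Big)\le C\sqrt n\,e^{-2\delta^2K}.
$$
*For $w^\star\sim\mathcal N(0,I_p)$, the same holds with $K\ge cp/\log p$, with each covariate in at most $C\log^2p$ groups, and with the right-hand side replaced by $1/p+C\sqrt n\,(\log p)^2e^{-2\delta^2K}$.*

**Proof.** We use the circuit of Section 5.2, with the largest $K$ such that $r(104K+32)\le p-3$. The remaining covariates are covered by consecutive triples of their own, which do not affect the groups of the circuit. Regularity follows from Lemma 6.

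In the uniform case take $r=4$ and $\gamma=1$. Then $\gamma w^\star$ is always admissible. In the Gaussian case take $r=\lceil C\log p\rceil$ and $\gamma=\frac98\sqrt{\pi/2}$, so that $\mathbb E|\gamma w_i^\star|=9/8$. Gaussian concentration and a union bound show that, with probability at least $1-1/p$, all cluster means of $|\gamma w_i^\star|$ lie in $[1,5/4]$ and $\|\gamma w^\star\|_\infty<r/3$. On this event $\gamma w^\star$ is admissible. Multiplication by $\gamma$ does not change the group-support.

Fix $j\in I_a$, and reveal all the other coefficients to the estimator. The data can then be simulated from the single observation $V\sim\mathcal N(w_j^\star,1/n)$. Indeed, $X_jw_j^\star+\varepsilon$ has the law of $X_jV+\varepsilon'$, where $\varepsilon'\sim\mathcal N(0,I_n-X_jX_j^\top/n)$ is independent of $V$. We condition on the revealed coefficients and on all auxiliary randomness. The estimator then defines a word $\hat\sigma(V)\in\{0,1\}^K$.

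Let $E(V)$ be the set of values of $w_j^\star$ for which $\gamma w^\star$ is admissible and $\sigma(w^\star)$ is within Hamming distance $(\frac12-\delta)K$ of $\hat\sigma(V)$. By Hoeffding's inequality, at most $2^Ke^{-2\delta^2K}$ words lie within this distance. By Lemma 11, each of them accounts for a set of values of Lebesgue measure at most $Cr2^{-K}$. So $E(V)$ has measure at most $Cre^{-2\delta^2K}$, and it is contained in $[-2r,2r]$.

The density of $w_j^\star$ is at most $4$. If $\phi_n$ denotes the density of $\mathcal N(0,1/n)$, we obtain
$$
\mathbb P\big(w_j^\star\in E(V)\big)\le4\int\!\!\int_{E(v)}\phi_n(v-s)\,ds\,dv
\le Cre^{-2\delta^2K}\int\sup_{|s|\le2r}\phi_n(v-s)\,dv .
$$
The last integral equals $1+4r\sqrt{n/(2\pi)}$. Adding the probability that $\gamma w^\star$ is not admissible completes the proof. ∎

For uniform coefficients and $\log n=o(p)$, every estimator is therefore wrong on nearly half of $g_1,\dots,g_K$, as a random guess would be. The next theorem shows that the exponential order is correct, and that it can only arise when $\kappa$ is large.

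**Theorem 14.** *Let $\mathcal G$ be any collection of groups and let the design be orthonormal. Let $w^\star$ be supported on a fixed nonempty set, with i.i.d. diffuse entries on this set, and let $\lambda=n^{-1/4}$. Then*
$$
\mathbb P\big(w^\star\text{ is regular and }\breve{\mathcal G}_1(\hat w_\lambda)\ne\mathcal G_1(w^\star)\big)\le Cp\,(\kappa^8/n)^{1/124},
$$
*where $C$ depends only on the distribution of the entries.*

**Proof.** Put $M=(n/\kappa^8)^{1/124}$. We may assume that $M\ge\max(p,2)$, since otherwise the bound is trivial. On the event of Lemma 6,
$$
\lambda=\kappa^{-2}M^{-31}\le\frac{\eta(w^\star)}{\kappa M^{20}}.
$$
If $w^\star$ is also regular, Lemma 5 bounds the conditional probability of error by $4p\kappa M^{11}/\sqrt n\le p/M$. The event of Lemma 6 fails with probability at most $Cp/M$. ∎

For groups of size at most $k$, with $k\geq 2$, a sample of size $k^{O(p)}$ thus suffices. For the edges of any graph, and for any collection of intervals, a sample of size $p^{O(1)}$ suffices.

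### 6.2 Coefficients in $\{-1,0,1\}$

For the Lasso, coefficients of equal magnitude are the easiest case. For the latent group Lasso they can be much harder than random ones.

**Theorem 15.** *For every $K\ge1$ there is a collection of groups of size three on $p=1200K+1$ covariates, with each covariate in at most $C$ groups, for which $w^\star=\mathbf 1$ is regular and the following holds.*

*(a) Some regular $w'$ with $\|w'-w^\star\|_\infty\le2^{-2^K}$ has a different group-support. For every normalized design, every estimator of the group-support errs at $w^\star$ or at $w'$ with probability at least $\frac12-C\sqrt n\,2^{-2^K}$.*

*(b) Let the design be orthonormal, let $K=\lceil\log_2\log_2n\rceil$, and let $n\to\infty$. With probability at least $\frac12-o(1)$, we have $\breve{\mathcal G}_1(\hat w_\lambda)\not\subset\mathcal G_1(w^\star)$ for all $\lambda\in(0,1]$.*

*(c) One further covariate, with coefficient zero, can be added to some of the groups in such a way that $w^\star$ remains regular. In the setting of (b), with probability at least $\frac12-o(1)$, this covariate belongs to $\operatorname{supp}(\hat w_\lambda)$ for all $\lambda\in(0,1]$.*

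**Proof.** Take the groups of the circuit of Section 5.3, together with all the triples contained in $I_{E_K}$, which we call *test groups*. Under (2), a test group has $x(g)=1+t_K$.

Apply Lemma 12 with $z=\mathbf 1$ and $\lambda=0$. As $t_K<0$, the test groups satisfy $x(g)<1$. By Lemma 1, $w^\star$ is regular and its group-support consists exactly of the groups of the circuit.

(a) Let $\Delta=2^{-2^K}$ and $w'=\mathbf 1+\Delta\mathbf 1_{I_{E_K}}$. The full collection is itself the set of groups of a circuit, in which $E_K$ is a gate of order three, with value $t_K=0$.

Maximize $\Theta$, for $z=\mathbf 1$ and $\lambda=0$, over $\{\|t\|\le1/8,\ t_K=0\}$. As in the proof of Lemma 12, the maximizer has $\|t\|\le4/r$, satisfies $\partial_k\Theta=0$ for $k<K$, and has $|t_{K-1}|\le2^{-2^{K-1}}$. The positive flows defined in that proof are balanced for $w'$ at every node other than $E_K$. At $E_K$, by (8),
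$$
Z_{E_K}-Z_{A_K}-Z_{D_K}=r\big(3\Delta-\psi(t_{K-1})\big)\ge2r\Delta>0.
$$
A positive flow on the rule of $E_K$ thus balances this node. By Lemma 9, $w'$ is regular and its group-support contains the test groups.

The total variation distance between the laws of $y$ under $w^\star$ and under $w'$ is at most $\|X(w'-w^\star)\|\le3r\Delta\sqrt n$. The two error probabilities sum to at least one minus this distance.

(b) Let $\nu=n^{-1/3}$. With probability tending to one, $\|z-\mathbf 1\|_\infty\le\nu$, and Lemma 12 applies for all $\lambda\in(0,1]$. By part (a) of that lemma and by (1), $z-\lambda\sqrt x$ is the estimator associated with the groups of the circuit alone, and $\sqrt x$ is its dual vector.

By part (b) of the lemma, $|t_{K-1}|\le56\nu$, because $2^{-2^{K-1}}\le n^{-1/2}$. The derivative $\partial_K\Theta$ is decreasing in $t_K$, and its value at $t_K=0$ is
$$
3\bar z_{E_K}-\bar z_{A_K}\varphi(-t_{K-1})-2\bar z_{D_K}\varphi(t_{K-1}/2)=Y-\psi(t_{K-1})+O(\nu|t_{K-1}|)=Y+O(\nu^2),
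$$
uniformly in $\lambda$. Here $Y=3\bar z_{E_K}-\bar z_{A_K}-2\bar z_{D_K}$ is a centered Gaussian variable with variance $6/(rn)$. Since $\nu^2=o(n^{-1/2})$, with probability at least $\frac12-o(1)$ we have $t_K>0$ for all $\lambda\in(0,1]$.

On this event, suppose that no test group belongs to $\breve{\mathcal G}_1(\hat w_\lambda)$. Then $\hat w_\lambda$ also satisfies (1) for the groups of the circuit alone. By uniqueness, $(z-\hat w_\lambda)/\lambda=\sqrt x$. This vector has squared norm $1+t_K>1$ on the test groups, which contradicts (1) for the full collection.

(c) Add a covariate $i_0$, with $w^\star_{i_0}=0$, to every test group. The traces of the groups on $\operatorname{supp}(w^\star)$ do not change, so $w^\star$ remains regular by Lemma 1.

The last step of (b), applied to the coordinates other than $i_0$, again shows that an optimal decomposition of $\hat w_\lambda$ uses a test group. With $\hat\alpha=(z-\hat w_\lambda)/\lambda$, each latent vector is a nonnegative multiple of $\hat\alpha_g$. Hence $(\hat w_\lambda)_{i_0}=\mu\hat\alpha_{i_0}$ for some $\mu>0$. This gives $(\hat w_\lambda)_{i_0}=\mu z_{i_0}/(\mu+\lambda)$, and $z_{i_0}\neq0$ almost surely. ∎

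**Theorem 16.** *Let $\mathcal G$ be any collection of groups on $p\geq 2$ covariates, let $w^\star\in\{-1,0,1\}^p$ be regular, let the design be orthonormal, and let $\lambda=n^{-1/4}$. If $n\ge2^{2^{Cp}}$, then $\breve{\mathcal G}_1(\hat w_\lambda)=\mathcal G_1(w^\star)$ with probability at least $1-n^{-1/4}$. If the groups have size at most two, $n\ge p^C$ suffices.*

**Proof.** Apply Lemma 5 with $M=p$. By Lemma 7 and the bounds $\kappa\le p^{p/2}$ in general and $\kappa\le2$ for groups of size at most two, the assumption on $n$ gives $n^{1/4}\ge\kappa p^{20}/\eta$. The probability of error is then at most $4p/(\eta\sqrt n)\le n^{-1/4}$. ∎

**Remarks.** In Theorem 13 and in Theorem 15(a,b), all groups have the same size. Any weights that depend only on the size, such as the choices $|g|^\gamma$ and $(|g|+c\sqrt{|g|})^{1/2}$ of Obozinski et al. (2011, Section 8), merely rescale the norm and cannot help.

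Sparsity does not help either. Any number of null covariates can be added in separate groups, and the lower bounds then hold with $p$ replaced by the size of the support.

Disjoint copies of the example of Theorem 15(b,c) fail independently. The probability of failure can thus be made to tend to one whenever $p/\log\log n\to\infty$. In the example of Theorem 15(c), by contrast, thresholding $z$ at $1/2$ recovers the support with probability at least $1-pe^{-n/8}$.

### 6.3 Related theoretical results

Percival (2012) bounds the prediction and estimation errors of the latent group Lasso in high dimension. Our lower bounds are compatible with such results. Under an orthonormal design, $w^\star$ is estimated to accuracy $\sqrt{p/n}$ in all our examples, long before its group-support can be identified.

Model selection consistency has since been established for broad classes of regularizers by Lee et al. (2015) and Vaiter et al. (2018), under irrepresentability conditions. Fadili et al. (2018, 2019) remove the non-degeneracy assumption and enclose the selected model between two others, much as the strong and weak group-supports do. These results are asymptotic, or involve constants that depend on the regularizer and on the true vector. We are not aware of a published bound, upper or lower, on the sample size for latent group-support recovery in terms of the groups alone. Theorems 13 and 15 show that any such constant, if it governs group-support recovery, can be exponential or doubly exponential in $p$.

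## 7. Conclusion

We have determined how far the consistency theorem for the group-support extends to growing dimension, with equal weights and an orthonormal design. Uniformly over collections of triples, it holds up to $p\asymp\log n$ for coefficients that are uniform on $[1,5/4]$, and beyond this order no estimator succeeds. For coefficients in $\{-1,0,1\}$, it holds up to $p\asymp\log\log n$ and no further. For groups of size two, it holds in both cases up to a power of $n$.

Some questions remain open. For Gaussian coefficients, a factor $\log p$ separates the exponents of our lower and upper bounds. The constants in the circuits and the degrees of the polynomial bounds have not been optimized. Finally, our upper bounds do not cover correlated designs or unequal weights.

## Appendix A. Proof of Lemma 5

By Markov's inequality, $\|z-w^\star\|\le\lambda\sqrt\eta/2$ with probability at least $1-4p/(\eta\sqrt n)$. We construct $\hat w_\lambda$ on this event. Write $S=\operatorname{supp}(w^\star)$, $T=\mathcal G_1(w^\star)$, $x=x^{w^\star}$ and $\zeta=\zeta^{w^\star}$. After a change of signs, we may assume that $w^\star$, and hence $z$, is positive on $S$.

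Let $\hat x$ maximize $\sum_{i\in S}(2z_i\sqrt{x'_i}-\lambda x'_i)$ over
$$
\{x'\in\mathbb R^S_+:x'(g)=1\ \ \forall g\in T\}.
$$
This set is contained in $[0,1]^S$ and contains the positive point $x$. Hence $\hat x$ is positive, and the gradient $\hat\zeta_i=z_i/\sqrt{\hat x_i}-\lambda$ belongs to $\operatorname{span}N(T)$.

Put $\alpha=\sqrt x$ and $\beta=\sqrt{\hat x}$. Let $w_i=z_i-\lambda\beta_i$ on $S$ and $w_i=0$ elsewhere. On $S$ we have $|w_i-w_i^\star|\le2\lambda$, so $1/(2M)\le w_i\le2M$. Moreover
$$
\hat\zeta_i-\zeta_i=\frac{w_i}{\beta_i}-\frac{w_i^\star}{\alpha_i}=\frac{w_i-w_i^\star}{\alpha_i}-\frac{w_i(\beta_i-\alpha_i)}{\alpha_i\beta_i}. \tag{10}
$$
The vector $\hat x-x$ is orthogonal to $\operatorname{span}N(T)$, and thus to $\hat\zeta-\zeta$. By (10), this reads
$$
\sum_{i\in S}w_i(\beta_i-\alpha_i)^2\Big(\frac1{\alpha_i}+\frac1{\beta_i}\Big)=\sum_{i\in S}(w_i-w_i^\star)(\beta_i-\alpha_i)\frac{\alpha_i+\beta_i}{\alpha_i}.
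$$
Lemma 1(c) gives $\alpha_i\ge M^{-3}$. The left side is at least $\|\beta-\alpha\|^2/M$, and the right side is at most $4M^4\lambda\|\beta-\alpha\|$. Therefore $\|\beta-\alpha\|\le M^7\lambda$, and in particular $\beta_i\ge\alpha_i/2$.

Equation (10) now gives $\|\hat\zeta-\zeta\|_\infty\le2M^3\lambda+4M^{14}\lambda\le M^{17}\lambda$. For every $\ell\in\Lambda(T)$ we obtain
$$
\ell^\top\hat\zeta\ge\eta-\kappa M^{18}\lambda>0,
$$
so $\hat\zeta\in\operatorname{ri}N(T)$ by Lemma 3. For $g\notin T$,
$$
\hat x(g)\le1-\eta+2\|\beta-\alpha\|_1\le1-\eta/2.
$$
By Lemma 1, $x^w=\hat x$ and $w$ has the non-ambiguous group-support $T$.

It remains to check (1). The vector $\hat\alpha=(z-w)/\lambda$ equals $\beta$ on $S$, and its squared norm outside $S$ is at most $\eta/4$. The groups of $T$ are contained in $S$, because $w^\star$ is regular. Hence $\|\hat\alpha_g\|\le1$ for all $g$, so $\hat\alpha\in\mathcal A(w)$ and $w=\hat w_\lambda$. ∎

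## Appendix B. Proof of Lemma 6

We construct an injective map that moves each vector slightly, almost preserves volume, and takes its values among vectors of large margin. As the margin does not depend on signs, we may assume that $w$ is positive on $S$. Let $f$ be the density of its entries.

**Parametrization.** For $F$ and $T$ as in Lemma 3, let
$$
\mathcal D_F=\{(x,\zeta):x\in\operatorname{ri}F,\ \zeta\in N(T),\ \zeta>0\}.
$$
By Lemma 1, the map $\Phi(x,\zeta)=(\zeta_i\sqrt{x_i})_{i\in S}$ is a bijection from the disjoint union of the sets $\mathcal D_F$ onto $(0,\infty)^S$.

The direction space of $F$ and $\operatorname{span}N(T)$ are orthogonal complements in $\mathbb R^S$. Let the columns of $O_1$ and $O_2$ be orthonormal bases of these two spaces, and let $D=\operatorname{diag}(\zeta_i/(2x_i))$. The Jacobian of $\Phi$ on $\mathcal D_F$ is
$$
\Big(\prod_{i\in S}\sqrt{x_i}\Big)\big|\det[\,DO_1\ \ O_2\,]\big|=\Big(\prod_{i\in S}\sqrt{x_i}\Big)\det(O_1^\top DO_1)>0, \tag{11}
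$$
where the equality follows on multiplying by the orthogonal matrix $[\,O_1\ \ O_2\,]^\top$.

**The map.** Let $\gamma=M^{-10}$, and take $x^\circ$ and $\zeta^\circ$ from Lemma 3. The affine map
$$
(x,\zeta)\mapsto\big((1-\gamma)x+\gamma x^\circ,\ \zeta+\gamma\zeta^\circ\big)
$$
sends $\mathcal D_F$ injectively into itself, with Jacobian at least $(1-\gamma)^p$. Through $\Phi$, these maps define an injective, piecewise smooth map $\Gamma$ from $(0,\infty)^S$ to itself. Every vector in its image has margin at least $\gamma/(p\kappa)\ge1/(\kappa M^{11})$.

**Volume.** Let $w\in\mathcal E=[1/M,M]^S$. By Lemma 1(c), $x_i^w\ge M^{-6}$ and $\zeta_i^w\ge1/M$. With $\epsilon=M^{-4}$, the affine map therefore multiplies each $x_i$ by a factor in $[1-\epsilon,1+\epsilon]$ and each $\zeta_i$ by a factor in $[1,1+\epsilon]$.

It follows that $\|\Gamma(w)-w\|_\infty\le\tau$, where $\tau=2M^{-3}$. The determinant on the right of (11) is nondecreasing in each entry of $D$, and these entries are multiplied by at least $1-\epsilon$. So the Jacobian of $\Gamma$ on $\mathcal E$ is at least $(1-\epsilon)^{3p}\ge1-3M^{-3}$.

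Let $f_\tau(s)=\inf_{|s'-s|\le\tau}f(s')$. A change of variables gives
$$
\mathbb P\big(w\in\Gamma(\mathcal E)\big)\ge(1-3M^{-3})\Big(\int_{1/M}^Mf_\tau\Big)^{|S|}.
$$
The integral of $f-f_\tau$ is at most $2\tau$ times the total variation of $f$. Since $f$ is bounded and has a finite mean, $\int_{1/M}^Mf\ge1-C/M$. Each of the events $w\in\Gamma(\mathcal E)$ and $w\in\mathcal E$ thus has probability at least $1-Cp/M$, which proves the first claim. Letting $M\to\infty$ proves the second. ∎

## Appendix C. Proof of Lemma 7

Write $S=\operatorname{supp}(w)$ and $T=\mathcal G_1(w)$.

### C.1 General groups

We use the following bound from real algebraic geometry (Basu et al., 1996; see Basu and Roy, 2010, for explicit constants). Consider a system of $m$ polynomial equations and strict inequalities in $d$ real variables, of degree at most two, with integer coefficients of at most $b$ bits. If the system has a solution, it has one of norm at most $2^{(b+\log m)2^{Cd}}$.

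We apply it to the following system in $(\alpha,\zeta,L)\in\mathbb R^S\times\mathbb R^S\times\mathbb R$:
$$
\alpha_i>0,\quad\alpha_i\zeta_i=1\quad(i\in S),\qquad\|\alpha_g\|^2=1\quad(g\in T),\qquad\zeta\in\operatorname{span}N(T),
$$
$$
L>1,\qquad L(1-\|\alpha_g\|^2)>1\quad(g\notin T),\qquad L\,\ell^\top\zeta>1\quad(\ell\in\Lambda(T)).
$$
By Cramer's rule, the span is defined by at most $p$ linear equations whose coefficients are subdeterminants of $B$, up to sign. Also $\kappa\le p^{p/2}$ and $|\Lambda(T)|\le(2\kappa+1)^p$. Hence $b+\log m$ is polynomial in $p$, while $d\le2p+1$.

By Lemmas 1 and 3, the solutions are exactly the triples with $\alpha=\sqrt{x^w}$, $\zeta=\zeta^w$ and $L>1/\eta(w)$. Such triples exist because $w$ is regular. Therefore $1/\eta(w)\le2^{2^{Cp}}$.

### C.2 Groups of size at most two

The groups of $T$ cover $S$ and are contained in $S$. The connected components of the graph that they form are of three kinds.

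- If a component contains a singleton group $\{i\}\in T$, then $x^w_i=\zeta^w_i=1$. As $x^w$ is positive on $S$, the component is reduced to $i$.
- If a component contains an odd cycle, then $x^w_i=1/2$ and $\zeta_i^w=\sqrt2$ on it.
- Otherwise the component is bipartite, with sides of sizes $a,b\geq1$. Then $x^w$ is constant on each side, the two constants sum to one, and $\zeta^w$ has the same sum on both sides. On the first side this gives $x_i^w=a^2/(a^2+b^2)$ and $\zeta_i^w=\sqrt{a^2+b^2}/a$, and symmetrically on the second.

Each $x^w_i$ is thus a rational number with denominator at most $p^2$. Hence $1-x^w(g)\ge p^{-4}$ for $g\notin T$.

The restriction of $\zeta^w$ to a component is an integer vector multiplied by a scalar that is at least $1/p$. It is also a strictly positive combination of the generators of $N(T)$ in that component. For $\ell\in\Lambda(T)$, every component therefore contributes a nonnegative amount to $\ell^\top\zeta^w$, and at least one contributes $1/p$ or more. We conclude that $\eta(w)\ge p^{-4}$. ∎
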